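# The Price of Undated Data: Littlestone Dimension Governs Proper Learning from Age-Blind Buffers under Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming federated learning usually trains on a buffer as an unordered dataset and accounts for staleness through distribution drift. We show that when the stream can react to its own past, forgetting the ages of the samples is costly even if the risk of every model stays constant. For every binary class of Littlestone dimension $L\ge1$, the minimax excess risk of proper learning from $D$ undated samples is $\min\{1,\sqrt{L/D}\}$ up to a factor $O(\log 2L)$, so such learning is possible exactly when online learning is. The worst case is over streams that may know which samples the buffer will keep. In contrast, one bit of age per sample lets every finite class $H$ of VC dimension $d$ be learned at rate $O(K\sqrt{d\log D/D})$, where $K$ is of order $\log\log|H|$. For thresholds on $B$-bit features, the bounds show that an undated sample is worth $1/B$ of a sample known to be recent, up to logarithmic factors.

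## 1. Introduction

Phones, vehicles and sensors produce data continuously and can store only a small part of it. Federated learning on such devices therefore runs on buffers. In each round a client deletes some stored points, adds some new ones, and trains on the result.

FedStream (Anonymous, 2025) manages this process through a payment and a conservation rate. It summarizes a buffer by its volume and its mean age, called the degree of staleness. It deletes points at random and gives all survivors equal weight, so no point carries a date. Its convergence bound, stated for strongly convex losses and unbiased gradients, has a volume term and a staleness term, which the server balances.

Extending this picture to general models meets two obstacles. 1) *Feedback:* what is collected next depends on what was collected before, because clients choose their data and users respond to deployed models. Each new point can be unbiased given the past while the points are strongly dependent. 2) *Loss of order:* for identically distributed independent data, the order of the sample carries no information. Under feedback it may, and an undated buffer has erased it.

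Learning under drift is well understood for independent or mixing data (Barve & Long, 1997; Mohri & Muñoz Medina, 2012; Hanneke & Yang, 2019). For arbitrary processes, the known guarantees use the complexity measures of online learning (Kuznetsov & Mohri, 2018), and these are necessary when drift is unrestricted (Dawid & Tewari, 2022). These results do not say what an undated buffer is worth when drift is small or absent.

We answer this question for binary classification. The learner receives an unordered pool of older points and a batch of points marked as the youngest. Varying the size of the marked batch covers fully age-blind training, training that recognizes only the latest increment, and training that knows which half of the buffer each point belongs to.

There are three challenges. First, it is not enough to make noise mislead empirical risk minimization (ERM). A lower bound must defeat every statistic of the unordered buffer, and simple second moments already separate signal from naive noise. Second, the risk must remain exactly constant, so the stream cannot pause the signal in order to disguise it. Third, the upper bound cannot use uniform convergence, which under feedback is controlled by the Littlestone dimension.

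We disguise the signal by a maximal coupling of random walks, and we schedule the disguise through a lightly loaded queue. For the upper bound, we use the old points only to nominate candidates and the young points only to choose among them.

Our main contributions are as follows. The lower bounds are worst-case over streams that may react to the past and know which points will be kept.

- We prove that proper age-blind learning without drift has minimax rate $\min\{1,\sqrt{L/D}\}$, up to a factor $O(\log 2L)$, for every class. Thus ERM is nearly optimal among these learners, and none of them can learn real thresholds.
- We prove that one bit of age reduces the sample complexity of every finite class to $\tilde O(d(\log\log|H|)^2/\varepsilon^2)$. Without that bit, the requirement can be nearly $\log|H|/\varepsilon^2$ even for $d=1$.
- For products of thresholds we determine the effective volume of a partly dated buffer, up to logarithms. For every class we also determine the best tracking error of a proper learner on an age-blind sliding window, up to a logarithm.

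Section 2 reviews related work. Section 3 gives the model and the main theorems, and Section 4 applies them to buffer design. Section 5 presents the constructions, and Section 6 concludes. Proofs are in the Appendix.

## 2. Related Work

### 2.1. Learning from Dependent Streams

Earlier work falls into three groups. (1) *Independent or mixing data:* Barve & Long (1997) and Mohri & Muñoz Medina (2012) obtain drift bounds from classical complexity measures. Hanneke & Yang (2019) and Brock & Nagler (2026) allow mixing. (2) *Restricted adversaries:* VC-type guarantees survive when the conditional laws are smooth (Haghtalab et al., 2021). Aberlé et al. (2026) interpolate between the VC and Littlestone dimensions by limiting how often the adversary may commit afresh. (3) *Arbitrary processes:* Rakhlin et al. (2015) and Alon et al. (2021) establish uniform martingale laws of large numbers. Kuznetsov & Mohri (2018) bound the risk by a sequential complexity plus a drift term.

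The closest result is due to Dawid & Tewari (2022), who show that learning under all processes is equivalent to online learning. Their lower bound covers order-aware learners but puts no limit on drift. Ours holds at zero drift and isolates the loss of order as the cause.

### 2.2. Data Staleness Optimization

Marfoq et al. (2023) study sample weights in federated data streams. Zhao & Liang (2026) optimize admission and retention, and Dorn et al. (2026) choose client-specific windows. FedStream ties retention to incentives. These works ask how much old data to keep and how to weight it. We ask what is lost when the kept data are undated.

## 3. Problem Formulation

### 3.1. Learning from a Buffered Data Stream

Let $H\subseteq\{\pm1\}^{\mathcal X}$ contain at least two classifiers. We take $\mathcal X$ and $H$ countable to avoid questions of measurability. Pool the clients' buffers and list the points in order of collection as $Z_1,\dots,Z_D$, where $Z_i=(x_i,y_i)$. Let $Z_{D+1}$ be the next point to arrive.

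A *stream* is any such sequence adapted to a filtration $(\mathcal G_i)$. The past $\mathcal G_{i-1}$ may include earlier points, broadcast models, client decisions and the coins used for discarding. Let $P_i$ be the law of $Z_i$ given $\mathcal G_{i-1}$, and put

$$F_i(h)=P_i\big(h(x)\ne y\big),\qquad F=F_{D+1}.$$

The *excess risk* of an output $\hat h$ is $\mathbb E[F(\hat h)-\inf_{h\in H}F(h)]$.

**Definition 3.1.** The points have fixed ages $A_1\ge\dots\ge A_D\ge1$, and $A_{D+1}=0$. As in FedStream, the degree of staleness is $S=\frac1D\sum_{i\le D}A_i$.

**Definition 3.2.** A *$(D,\Delta)$-learner* receives the multiset of the oldest $D-\Delta$ points, called the *pool*, and the youngest $\Delta$ points, called the *marked batch*. It may randomize. It is proper, meaning that it outputs a member of $H$. It is *age-blind* if $\Delta=0$.

Our lower bound allows the learner to know the order within the marked batch. Our algorithm does not use that order.

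**Assumption 3.3.** The stream has drift at most $\sigma$: almost surely, $\sup_{h\in H}|F_i(h)-F_j(h)|\le\sigma(A_i-A_j)$ for all $i<j\le D+1$.

Write $\mathcal E(D,\Delta)$ for the minimax excess risk of $(D,\Delta)$-learners over streams with $\sigma=0$.

### 3.2. Convergence Analysis for Undated and Dated Buffers

A tree of depth $\ell$ assigns to each $a\in\{\pm1\}^\ell$ instances $x_1(a),\dots,x_\ell(a)$, where $x_j(a)$ depends only on $a_1,\dots,a_{j-1}$. It is *shattered* if for every $a$ some $h\in H$ has $h(x_j(a))=a_j$ for all $j$. The Littlestone dimension $L$ is the supremum of the depths of shattered trees (Littlestone, 1988). The VC dimension $d$ satisfies $1\le d\le L\le\log_2|H|$.

For a class $H_0$ on $\mathcal X_0$, the product $H_0^m$ consists of the maps $(x,g)\mapsto h_g(x)$ on $\mathcal X_0\times[m]$, with $h_1,\dots,h_m\in H_0$. Both of its dimensions are $m$ times those of $H_0$. Every class is a product with $m=1$. Below, $c$ and $C$ are positive universal constants.

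**Theorem 3.4.** *Let $H=H_0^m$ have Littlestone dimension $L$. For all $D\ge1$ and $0\le\Delta\le D$, there is a stream with zero drift on which every $(D,\Delta)$-learner has excess risk at least*

$$c\,\min\left\{1,\ \sqrt{\frac m\Delta},\ \frac1{\ln(2L)}\sqrt{\frac LD}\right\}.\tag{1}$$

*The second term is omitted if $\Delta=0$, and the third if $L=\infty$.*

**Theorem 3.5.** *Suppose Assumption 3.3 holds.*

*(a) ERM on the whole buffer has excess risk at most $C\sqrt{L/D}+2\sigma S$.*

*(b) Let $H$ be finite, $K=\max\{1,\lceil\log_2\ln|H|\rceil\}$ and $1\le\Delta\le D/2$. Algorithm 1 is a $(D,\Delta)$-learner with excess risk at most*

$$\sqrt{\frac{7dK\ln(3D)}{\Delta}}+\frac{40\,dK^2}{D}+10\,\sigma S.\tag{2}$$

The proofs are in Appendices A.3 and A.5. Part (a) follows from known results and is included for comparison. Taking $m=1$ and $\Delta=0$ gives the following characterization.

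**Corollary 3.6.** *For every class with $L<\infty$,*

$$c\min\left\{1,\frac{\sqrt{L/D}}{\ln(2L)}\right\}\le\mathcal E(D,0)\le C\min\left\{1,\sqrt{L/D}\right\}.$$

*If $L=\infty$, then $\mathcal E(D,0)\ge c$ for all $D$.*

*Remark 3.7.* The hard pool is a mixture of two kinds of points. Some are independent draws from a fixed distribution, labeled correctly by a member of $H$. All others have fair coins as labels. Only the locations of these noise points react to the past.

Theorem 3.4 concerns proper learners. For a simple class, improper learners fail as well.

**Proposition 3.8.** *Let $H$ be the decision stumps $x\mapsto\operatorname{sign}(x^{(e)}-w)$ on $\mathbb Q^2$, with $e\in\{1,2\}$ and $w\in\mathbb Q$. For every $D$ there is a zero-drift stream with $\min_hF(h)=0$ on which any classifier computed from the unordered buffer, in $H$ or not, errs on $Z_{D+1}$ with probability at least $1/5$.*

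The proof is in Appendix A.6.

## 4. System Model

### 4.1. Effective Volume of a Buffer

Suppose the model has one threshold on a $B$-bit feature in each of $m$ contexts. Then $d=m$, $L=mB$ and $|H|=2^{mB}$.

**Corollary 4.1.** *For this class and $1\le\Delta\le D/2$, up to factors polylogarithmic in $mBD$,*

$$\mathcal E(D,\Delta)\asymp\min\left\{1,\sqrt{\frac{m}{\Delta+D/B}}\right\}.$$

*Remark 4.2.* FedStream updates its volume by $D(t+1)=\theta D(t)+\Delta(t)$. In a stationary state, $S=1/(1-\theta)$ and $D=S\Delta$. Suppose $\theta\ge1/2$ and only the latest increment is recognizable. The worst-case effective volume is then $\Delta(1+S/B)$, up to logarithms, against a nominal volume of $\Delta S$. Marking the younger half of the buffer recovers the nominal volume, up to logarithms, with no additional collection.

### 4.2. Tracking Error under Drift

Now suppose that one point arrives per round and the buffer holds the last $D$ points. The server knows $\sigma\in(0,1]$ and chooses $D$.

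**Corollary 4.3.** *For every class with $L<\infty$, the smallest worst-case excess risk of an age-blind learner, over all $D$, lies between*

$$c\min\Big\{1,\big(\sigma L/\ln^2(2L)\big)^{1/3}\Big\}\quad\text{and}\quad C(\sigma L)^{1/3}.$$

*If $H$ is finite and the younger half is marked, excess risk $C(\sigma dK^2)^{1/3}\sqrt{\ln(2/\sigma)}$ is achievable.*

Both corollaries are proved in Appendix A.7.

## 5. Methodology

### 5.1. Challenges

A standard way to make noise resemble signal is to draw fair labels at a node of a shattered tree and then follow their majority (Ben-David et al., 2009). Some classifier fits the resulting path well. We want one true path to be indistinguishable from several such decoys.

The difficulty is that signal leaves a trace. At one instance, consider the squared sum of the labels minus their number. For fair labels its mean is zero under any bounded stopping rule. Adding $r$ correctly labeled points raises the mean to $r(r-1)$. A learner can add up this statistic along a path without knowing any ages.

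We therefore add fair labels to the true path as well. We stop adding them in such a way that the whole difference between signal and noise lies in an event too rare to be observed.

### 5.2. Disguising the Signal at One Instance

The first tool applies the maximal coupling idea of Griffeath (1975).

**Lemma 5.1.** *Let $s,T\ge1$ be integers, and let $Y^\pm$ be the absolute value of a simple random walk started at $s\pm1$. There are randomized stopping times $\tau^\pm\le T$ for $Y^\pm$ such that the two laws of $(Y^\pm_{\tau^\pm},\tau^\pm)$ are within $2s/T$ in total variation, and*

$$\Pr(\tau^\pm\ge t)\le\min\{t^{-1/2},\,2s/t\}\qquad(t\ge1).$$

Fix integers $\Lambda,\mu\ge1$, and set

$$\lambda=\lceil1+\ln\Lambda\rceil,\qquad\kappa_r=4\lambda(r+\mu),\qquad T_r=\Lambda\kappa_r^2.$$

The *record* of a node is a triple $(a,W,N)$. Here $a$ is its path bit, $N$ is the number of its labels, and $aW$ is their sum.

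**Signal node.** The bit $a$ is uniform and drawn in advance. Initially $W=N=0$. To process the $r$-th signal point, let $s=|W|$ and count one label $a$, which raises $W$ by one. If $s\ge1$, then $|W|$ is now $s\pm1$. In that case, append fair labels until the corresponding rule of Lemma 5.1, with horizon $T_r$, stops $|W|$. We call these fair labels the *repair* of the signal point. If $s=0$ there is no repair.

**Decoy node.** All labels are fair. The node keeps its label sum $U$ and an auxiliary variable $W$ with $|W|=|U|$, both initially zero. In its $r$-th step it sets $s=|W|$ and appends one fair label.

- If $s=0$, it sets $W=1$.
- Otherwise $|U|=s\pm1$, and it runs the corresponding rule with horizon $T_r$. Suppose the rule stops at value $y$ after $t$ labels. The node draws the new $W\in\{\pm y\}$ from the conditional law that a signal node would have, given the old $W$ and $(y,t)$. It chooses $W=y$ if that law is undefined.

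After its last step, the decoy chooses $a$ so that $aW=U$, uniformly if $U=0$.

**Lemma 5.2.** *After $r$ steps, the records of a signal node and a decoy node are within $r/(2\mu\Lambda)$ in total variation. For a signal node,*

$$\mathbb EN\le r+8\lambda^2(r-1)_+(r+\mu).\tag{3}$$

### 5.3. Strategy of the Stream

At every position, the stream emits a signal point with the same probability $\rho$. Every other position receives a fair label. These free positions serve pending repairs first, then decoys, and otherwise a fixed padding instance.

The risk is constant because a fair label gives every classifier error $1/2$, wherever it is placed. We choose $\rho$ so that the repairs take a small fraction of the positions. There is then a time at which, with high probability, no repair is pending.

### 5.4. Strategy of the Server

The server pairs every classifier with a partner from a small set, so that each instance separates few classifiers from their partners. The argument combines packing with minimax duality, in the spirit of the low-crossing constructions of Chazelle & Welzl (1989).

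**Lemma 5.3.** *For every finite nonempty $\mathcal C\subseteq H$ and $\delta\in(0,1]$, there is a random map $\pi:\mathcal C\to\mathcal C$ with $|\pi(\mathcal C)|\le(30/\delta)^d$ such that, for every instance $x$, the set*

$$\mathcal C_x=\{h\in\mathcal C:h(x)\ne\pi(h)(x)\}$$

*has expected size at most $\delta|\mathcal C|$.*

Take a good classifier $h\in\mathcal C$. If its partner is nearly as good, the small set $\pi(\mathcal C)$ suffices. Otherwise the stream soon produces an $x$ that separates the two, which places $h$ in the small set $\mathcal C_x$. The server follows both possibilities for every pool point, so it does not need the order of the pool.

### 5.5. Description of Algorithm

Let $n=D-\Delta$, and define

$$M_0=|H|,\qquad M_{s+1}=(3n)^{4d}\sqrt{M_s},\qquad\eta_s=n^{-2}M_s^{-1/(4d)}.$$

**Algorithm 1** `Nominate-and-Select`

1. Start with an empty list and call `Expand`$(H,0)$.
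2. Return a listed classifier with the fewest mistakes on the marked batch.

`Expand`$(\mathcal C,s)$:

1. If $s=K$, add $\mathcal C$ to the list and return.
2. Draw a fresh $\pi$ from Lemma 5.3 with $\delta=\eta_s^2$.
3. Call `Expand`$(\pi(\mathcal C),s+1)$.
4. For each distinct pool instance $x$ with $0<|\mathcal C_x|\le\eta_s|\mathcal C|$, call `Expand`$(\mathcal C_x,s)$.

Nominating on one sample and selecting on another is a familiar pattern for independent data (Hopkins et al., 2022). Here the nomination works from an unordered and arbitrarily dependent pool.

## 6. Conclusion

Under feedback, the ages of buffered samples carry information even when nothing drifts. Without them, proper learning has essentially the sample complexity of online learning. With one bit per sample, a finite class can be learned at a cost governed by its VC dimension and a double logarithm of its size.

The results have several limits. Corollary 3.6 leaves a logarithmic gap, and we do not claim that the dependence on $K$ in (2) is optimal. The hard stream knows which points will survive. This holds for sliding windows and for clients that draw lifetimes in advance, but not for random discarding hidden from the data source. Algorithm 1 uses pooled raw data and is not computationally efficient. Finally, our results concern classification and do not contradict bounds for strongly convex losses.

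## A. Proof of Theoretic Results

We use four published facts. Let

$$\mathfrak R_n(H)=\sup\ \mathbb E\sup_{h\in H}\sum_{j\le n}a_jh(x_j(a)),$$

where $a$ is uniform and the outer supremum is over trees of depth $n$.

- **(F1)** $\mathfrak R_n(H)\le C_0\sqrt{Ln}$ for a universal constant $C_0\ge1$ (Alon et al., 2021).
- **(F2)** For any stream, with $\bar F=\frac1D\sum_{i\le D}F_i$, ERM satisfies $\mathbb E[\bar F(\hat h)-\inf\bar F]\le C\,\mathfrak R_D(H)/D$ (Rakhlin et al., 2015, Theorem 2, as applied by Dawid & Tewari, 2022).
- **(F3)** For a class of VC dimension at most $d$, any distribution on instances and $\delta\in(0,1]$, some subset of at most $e(d+1)(2e/\delta)^d$ classifiers approximates every member within disagreement probability $\delta$ (Haussler, 1995).
- **(F4)** $\mathrm{Bin}(n,\rho)$ and $\mathrm{Poi}(n\rho)$ are within $\rho$ in total variation (Barbour & Hall, 1984).

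### A.1. Proof of Lemma 5.1

Both $Y^+$ and $Y^-$ are Markov chains with the same kernel $\Gamma$. Let $g_t$ be the law of $Y_t^+$ minus the law of $Y_t^-$. We arrange that the mass not stopped by time $t$ is the positive part $(g_t)_+$ for the first chain and the negative part $(g_t)_-$ for the second. This holds at $t=0$.

Suppose it holds at time $t$. One step later the two masses are $v^\pm=(g_t)_\pm\Gamma$, and $v^+-v^-=g_{t+1}$. At a site $y$, stop chain $\pm$ with probability $\min\{v^+(y),v^-(y)\}/v^\pm(y)$. Both chains stop the same mass at $y$, and the remaining masses are $(g_{t+1})_\pm$. At time $T$, stop whatever remains.

It follows that $\Pr(\tau^\pm>t)\le\frac12\|g_t\|_1$, and the stopped laws are within $\frac12\|g_T\|_1$ in total variation.

To bound $g_t$, let $b_t$ be the law at time $t$ of a simple random walk from $0$, and put $\nabla f(y)=f(y-1)-f(y+1)$. Unimodality and the central binomial bound give

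$$\|\nabla b_t\|_1=2\max_yb_t(y)\le2(t+1)^{-1/2}.$$

Since $\nabla^2b_t=\nabla b_{\lfloor t/2\rfloor}*\nabla b_{\lceil t/2\rceil}$, we also have $\|\nabla^2b_t\|_1\le8/(t+1)$.

Randomizing the sign of the starting point does not change the absolute value of a walk. Hence $g_t$ is the image under $y\mapsto|y|$ of

$$\tfrac12\big[\nabla b_t(y-s)-\nabla b_t(y+s)\big]=\tfrac12\sum_{i=0}^{s-1}\nabla^2b_t(y-s+2i+1).$$

The two sides give $\frac12\|g_t\|_1\le(t+1)^{-1/2}$ and $\frac12\|g_t\|_1\le2s/(t+1)$, respectively. ∎

### A.2. Proof of Lemma 5.2

For a signal node, let $W_r$ be the state after step $r$ and let $\tau_r$ be the length of the $r$-th repair. We prove by induction that $\mathbb E|W_{r-1}|\le\kappa_r$. This is clear for $r=1$.

Given the bound for $r$, Lemma 5.1 yields

$$\mathbb E\tau_r\le\sum_{t\le\kappa_r^2}t^{-1/2}+\sum_{\kappa_r^2<t\le T_r}\frac{2\kappa_r}t\le2\kappa_r(1+\ln\Lambda)\le2\lambda\kappa_r.$$

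The variable $W_r-r$ is a simple random walk stopped at the bounded time $\tau_1+\dots+\tau_r$. Therefore

$$\mathbb E(W_r-r)^2\le2\lambda r\kappa_r\le\kappa_r^2/2.$$

Since $r\le\kappa_r/4$, we get $\mathbb E|W_r|\le\kappa_r/4+\kappa_r/\sqrt2\le\kappa_{r+1}$. This completes the induction. Summing the bounds on $\mathbb E\tau_i$ and using $\tau_1=0$ gives (3).

Now start step $i$ of the two procedures from the same $(W,N)$. If $W=0$, they agree exactly. Otherwise, the signal node's pair $(y,t)$ has one of the two laws in Lemma 5.1, and the decoy's pair has their average. The new $W$ is then drawn from the same conditional law. So the two steps can be coupled to disagree with probability at most $2|W|/T_i$.

Couple the procedures until they first disagree. The probability that this happens within $r$ steps is at most

$$\sum_{i\le r}\frac{2\,\mathbb E|W_{i-1}|}{T_i}\le\sum_{i\le r}\frac2{\Lambda\kappa_i}\le\frac r{2\mu\Lambda}.$$

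Finally, $a$ is uniform and independent of $(W,N)$ in both procedures. For a signal node, the dynamics of $W$ do not depend on $a$. For a decoy, negating all labels preserves the path of $|U|$, hence $(W,N)$, and negates $a$ when $U\ne0$. ∎

### A.3. Proof of Theorem 3.4

Let $L_0=L/m$. If $L_0=\infty$, restrict $\mathcal X_0$ to a finite set on which the dimension is finite but so large that the third term of (1) exceeds one. The stream will use only these instances, so we may assume $L_0<\infty$.

**Step 1: no classifier fits many random paths.** Fix a tree of depth $L_0$ shattered by $H_0$, and put

$$\operatorname{cor}(h,a)=\frac1{L_0}\sum_ja_jh(x_j(a)).$$

Let $k=\lceil4C_0^2\rceil$. Apply (F1) to $k$ copies of the tree placed one after another. For independent uniform paths $a^1,\dots,a^k$, this gives

$$\mathbb E\sup_{h\in H_0}\frac1k\sum_{l\le k}\operatorname{cor}(h,a^l)\le\frac{C_0\sqrt{L_0\cdot kL_0}}{kL_0}\le\frac12.\tag{4}$$

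**Step 2: parameters.** Set $\Lambda=16kL$, so that $\lambda\le C\ln(2L)$. For a small universal constant $c_1\le1/k$, set

$$\rho=c_1\min\left\{1,\sqrt{\frac m\Delta},\frac1\lambda\sqrt{\frac LD}\right\},\qquad\nu=\frac{2D\rho}L,\qquad\mu=\lceil\nu\rceil.$$

Let $r$ be binomial or Poisson with mean at most $\nu$. Then $\mathbb E\,r(r-1)\le\nu^2$. We also have $\mu\,\mathbb E(r-1)_+\le2\nu^2$. Indeed, if $\nu\le1$ then $\mu=1$ and $(r-1)_+\le r(r-1)$, while if $\nu>1$ then $\mu\le2\nu$.

By (3), $L$ signal nodes with such counts have expected total size at most

$$L(\nu+24\lambda^2\nu^2)\le\omega D,\qquad\text{where }\omega=2c_1+96c_1^2.\tag{5}$$

**Step 3: signal and repairs.** Each context $g\in[m]$ has $k$ paths $a^{g,1},\dots,a^{g,k}$. Node $(g,l,j)$ uses the instance $(x_j(a^{g,l}),g)$. Different nodes keep separate records even when their instances coincide. Each node has its own independent supply of coins, revealed only as they are used.

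At time zero, draw independent uniform indices $e_g\in[k]$ and independent uniform true paths $a^{g,e_g}$. The $L$ nodes on the true paths are signal nodes. All other nodes are decoys.

Consider positions $1,\dots,2D$. Independently at each position, with probability $\rho$, pick a uniform signal node and emit its instance, labeled by its bit. Otherwise the position is free. Signal points are processed in order of arrival, and pending repairs have first claim on free positions.

If a repair is pending after position $i$, then position $i+1$ carries a signal point or a repair label. By (5), the expected number of such positions is at most $\omega D$. Hence there is a deterministic $n\in\{D,\dots,2D-1\}$ with

$$\Pr(\text{a repair is pending after position }n)\le\omega.\tag{6}$$

The choice of $n$ does not depend on how the other free positions are used. We keep only the first $n$ positions.

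**Step 4: decoys and the buffer.** Give each decoy node an independent $\mathrm{Poi}(n\rho/L)$ number of steps. Use the remaining free positions to run the decoys one at a time, in increasing level along each path. A decoy's instance is known before it starts, since the earlier bits of its path have been chosen. When no work remains, emit a fixed instance with a fair label from a separate padding sequence.

Complete any work left at position $n$ privately, without emitting it. All $kL$ records are then defined.

The pool consists of the points at a uniformly random set of $D-\Delta$ of the $n$ positions, chosen at time zero. The marked points and $Z_{D+1}$ are drawn independently, given everything so far, as follows. Pick one of the $kL$ nodes uniformly and use its instance. For a decoy the label is fair. For a signal node it equals the node's bit with probability $(1+k\rho)/2$.

Given all that has been drawn before it, each pool point, each marked point and $Z_{D+1}$ has the same risk function

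$$F(h)=\frac12-\frac\rho{2m}\sum_g\operatorname{cor}(h_g,a^{g,e_g}).$$

So the drift is zero. Because the tree is shattered, $\inf F=(1-\rho)/2$, and the excess risk equals

$$\frac\rho{2m}\sum_g\Big(1-\mathbb E\operatorname{cor}(\hat h_g,a^{g,e_g})\Big).\tag{7}$$

**Step 5: the pool hides the true paths.** Call the records *ideal* if they are independent, independent of $(e_g)$, and each is distributed as the record of a signal node with a $\mathrm{Poi}(n\rho/L)$ count.

By (F4), the true signal counts are within $\rho$ of independent Poisson counts, because both allocate their total uniformly. By Lemma 5.2, each decoy record is within $\nu/(2\mu\Lambda)\le1/(2\Lambda)$ of an ideal one. We can therefore couple the actual and ideal records so that they differ with probability at most $\rho+1/32$. By (5) and Markov's inequality, the total size of the ideal records exceeds $n$ with probability at most $k\omega$.

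Suppose that the records agree, their total size is at most $n$, and no repair is pending. Then all decoys have finished. Otherwise no padding would have been emitted, and the total size would exceed $n$.

In this case the multiset of the $n$ points consists of the points described by the records, together with an initial part of the padding sequence. It is a function of the records and the padding sequence alone. Apply this function to the ideal records, with any fixed default when their size exceeds $n$, and subsample. The resulting *ideal pool* and the ideal paths are jointly independent of $(e_g)$. By (6), they differ from the actual pool and paths with probability at most $(k+1)\omega+\rho+1/32$.

**Step 6: the marked batch reveals little.** Fix $g$. In the ideal experiment, replace all marked labels in context $g$ by fair coins. The Kullback–Leibler divergence of a coin with mean $k\rho$ from a fair coin is at most $(k\rho)^2$. A marked point lies on the true path of context $g$ with probability $1/(mk)$. The total divergence is thus at most $\Delta k\rho^2/m$. By Pinsker's inequality, the replacement costs at most $c_1\sqrt k$ in total variation.

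After the replacement, $e_g$ is uniform and independent of the paths and of the learner's input. By (4), the expected correlation in context $g$ is then at most $1/2$.

Choose $c_1$ so that $(k+1)\omega+c_1+1/32+c_1\sqrt k\le1/8$. Correlations lie in $[-1,1]$, so the actual expected correlation is at most $1/2+2/8=3/4$. By (7), the excess risk is at least $\rho/8$. ∎

### A.4. Proof of Lemma 5.3

Consider a zero-sum game. One player chooses a map $\pi:\mathcal C\to\mathcal C$ whose image has size at most $(30/\delta)^d$. The other chooses $x$, and the first pays $|\mathcal C_x|/|\mathcal C|$. The game is finite once instances that act identically on $\mathcal C$ are identified.

For $d\ge1$ we have $e(d+1)(2e)^d\le(4e^2)^d\le30^d$. So by (F3), against any distribution of $x$ some permitted map pays at most $\delta$ in expectation. The minimax theorem gives the required random map. ∎

### A.5. Proof of Theorem 3.5

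For part (a), Assumption 3.3 gives $\sup_h|\bar F(h)-F(h)|\le\sigma S$. Now apply (F2) and (F1).

For part (b), recall that $n=D-\Delta\ge D/2$. If $n<2K$, the bound (2) exceeds one. We therefore assume $n\ge2K$.

**Size of the list.** View the calls of `Expand` as a tree, and call $s$ the stage of a call. Lemma 5.3 gives

$$|\pi(\mathcal C)|\le30^dn^{4d}\sqrt{M_s}\le M_{s+1}.$$

Thus every branch enters stage $s$ with at most $M_s$ classifiers. After $r$ further calls within that stage, it has at most $\eta_s^rM_s$. Since $\eta_s^{4d}M_s<1$, we must have $r<4d$.

Each entry into a stage therefore leads to at most $\sum_{r<4d}n^r\le n^{4d}$ entries into the next. Also,

$$\ln M_K\le8d\ln(3n)+2^{-K}\ln|H|\le8d\ln(3n)+1.$$

So the list $\mathcal L$ is nonempty and satisfies

$$\ln|\mathcal L|\le4dK\ln n+\ln M_K\le13\,dK\ln(3D).\tag{8}$$

**A good branch.** The analysis may use the order of the pool. Let $i_0=\lfloor n/2\rfloor+1$. Since ages are nonincreasing, $A_{i_0}\le DS/i_0\le4S$. Starting at $i_0$, take consecutive blocks $I_0,\dots,I_{K-1}$ of pool positions, each of length

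$$b=\big\lfloor\lceil n/2\rceil/K\big\rfloor\ge n/(4K).$$

Let $h_0$ minimize $F_{i_0}$. We walk through the tree of calls, starting at its root. At the start of $I_s$, the current call has just entered stage $s$, and its set contains $h_s$.

At position $i\in I_s$, let $\pi$ be the map of the current call, and put

$$q_i=P_i\big(h_s(x)\ne\pi(h_s)(x)\big).$$

If $x_i$ separates $h_s$ from $\pi(h_s)$, move to the call on $\mathcal C_{x_i}$, which contains $h_s$. If that call was not made, declare failure and set all later $q_i$ to zero.

At the end of the block, let $t_s\in I_s$ minimize $q_i$. Return to the call that was current at $t_s$, put $h_{s+1}=\pi(h_s)$ for its map $\pi$, and move to its child $\pi(\mathcal C)$. If no failure occurs, then $h_K\in\mathcal L$. After a failure, let $h_K$ be any member of $\mathcal L$.

The algorithm's random seeds are independent of the stream, so adding them to $\mathcal G_0$ does not change the laws $P_i$. Then $q_i$ is the conditional probability of a move or a failure at position $i$. A block contains at most $4d$ such events, so $\mathbb E\sum_{i\in I_s}q_i\le4d$. Hence

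$$\mathbb E\sum_{s<K}\min_{i\in I_s}q_i\le\frac{4dK}b\le\frac{32\,dK^2}D.\tag{9}$$

The walk visits at most $4dK$ calls that draw a map. When it first reaches one, the seed of that call is independent of the whole stream and of the previously visited calls. By Lemma 5.3, Markov's inequality and a union bound, the probability that some pool instance has $|\mathcal C_x|>\eta_s|\mathcal C|$ is at most $n\eta_s\le1/n$. So failure has probability at most $4dK/n\le8dK/D$.

Without failure, $F_{t_s}(h_{s+1})\le F_{t_s}(h_s)+q_{t_s}$ for every $s$. The times $t_s$ increase, so the drift terms telescope:

$$F(h_K)\le F_{i_0}(h_0)+\sum_sq_{t_s}+\sigma A_{i_0}\le\inf F+\sum_sq_{t_s}+8\sigma S.$$

Together with (9) and the failure probability, this gives

$$\mathbb E[F(h_K)-\inf F]\le\frac{40\,dK^2}D+8\sigma S.\tag{10}$$

**Selection.** Let $\hat G$ be the empirical risk on the marked batch, and let $G$ be the average of $F_i$ over that batch. The list and $h_K$ are determined before the batch begins. Hence $\mathbb E\hat G(h_K)=\mathbb EG(h_K)$. Hoeffding's lemma for martingale increments gives

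$$\mathbb E\max_{h\in\mathcal L}\big(G(h)-\hat G(h)\big)\le\sqrt{\frac{13\,dK\ln(3D)}{2\Delta}},$$

where we used (8). Since $\hat G(\hat h)\le\hat G(h_K)$, the same quantity bounds $\mathbb E[G(\hat h)-G(h_K)]$.

The marked points have mean age at most $S$, so $\sup_h|G(h)-F(h)|\le\sigma S$. Replacing $G$ by $F$ costs at most $2\sigma S$. Adding (10) proves (2). ∎

### A.6. Proof of Proposition 3.8

Use the bisection tree of depth $J$ on $(0,1)$. In it, $x_j(a)$ is the midpoint of the current interval, and we pass to the left half if $a_j=1$ and to the right half otherwise. Thresholds shatter this tree.

At time zero, draw a uniform coordinate $e$, a uniform nonconstant string $a\in\{\pm1\}^J$, and a uniform set of levels $j'_1<\dots<j'_D$. A second string $b$ has fair bits outside these levels, and its remaining bits are set as the stream runs.

For $i\le D$, draw a fair label $y_i$. Coordinate $e$ of the instance is $x_{j_i}(a)$, where $j_i$ is uniform among the levels with $a_{j_i}=y_i$. The other coordinate is $x_{j'_i}(b)$, which depends only on bits already set. Then set $b_{j'_i}=y_i$. The test point is generated in the same way, except that its other coordinate is $x_{j'}(b)$ for an independent uniform level $j'$, and $b$ is not changed.

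At every time, the label is fair and independent of the other coordinate, given the past. Stumps on that coordinate therefore have risk $1/2$. Stumps on coordinate $e$ have constant risks, and one of them has risk zero.

Now fix $D$ and let $J\to\infty$. The fraction of positive bits of $a$ tends to $1/2$, and the probability of a repeated level tends to zero. So, up to $o(1)$ in total variation, the strings, the unordered buffer and the test instance have the following description. Draw $D$ fair labels. Plant them at independently chosen distinct uniform levels of two otherwise uniform strings, one for each coordinate. Take the test instance at a further uniform level of each string.

This description does not involve $e$. The test label is the test bit of the string in coordinate $e$. The two test bits differ with probability $1/2$, and in that case any prediction errs with probability $1/2$. The error is thus at least $1/4-o(1)$, which exceeds $1/5$ for large $J$. ∎

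### A.7. Proof of Corollaries 4.1 and 4.3

For Corollary 4.1, the quantity $\min\{\sqrt{m/\Delta},\sqrt{mB/D}\}$ is within a factor $\sqrt2$ of $\sqrt{m/(\Delta+D/B)}$. Theorem 3.4 gives the lower bound. For the upper bound, use the better of the two learners in Theorem 3.5, together with $K=O(\ln(2mB))$ and $\min\{1,mK^2/D\}\le K\sqrt{m/\Delta}$.

For Corollary 4.3, we first show that drift alone costs an age-blind learner at least $\frac12\min\{1,\sigma D\}$. Use a single instance on which two classifiers disagree. Let $\beta=\min\{2\sigma,2/(D+1)\}$, and draw a uniform sign $\xi$ at time zero. Give point $i\le D+1$ an independent label with mean $\xi\beta\,(i-\frac{D+1}2)$.

The drift is at most $\sigma$ per round. Changing $\xi$ reverses the first $D$ means, so the unordered buffer is independent of $\xi$. The learner therefore picks the worse sign with probability $1/2$, and its excess risk is $\beta(D+1)/4\ge\frac12\min\{1,\sigma D\}$.

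Put $L'=L/\ln^2(2L)$. For every $D$ we have $\max\{\sqrt{L'/D},\sigma D\}\ge(\sigma L')^{1/3}$. Combining this with Theorem 3.4 proves the lower bound. Theorem 3.5(a) with $D=\lceil(L/\sigma^2)^{1/3}\rceil$ proves the age-blind upper bound.

The last claim is trivial if $\sigma dK^2>1$. Otherwise take $\Delta=\lceil(dK^2/\sigma^2)^{1/3}\rceil$ and $D=2\Delta\le4/\sigma$ in (2). ∎
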